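# Worst-case accuracy of cooperative estimation from scheduled RLS reports under feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cloud-aided estimation, $N$ devices run Recursive Least Squares (RLS) on board, and the cloud fuses their estimates and covariance matrices to recover shared parameters. We determine the worst-case accuracy of this architecture when each device has its own unknown feedback law and at least one parameter is not shared. Each record consists of $K$ windows, each with at least two more samples than there are parameters. The Gram matrix of every window has eigenvalues in a known interval $[\alpha,\beta]$, with $0<\alpha<\beta$. Devices report $R\le K/2$ times, at window ends fixed in advance.

For linear consensus constraints and unrestricted parameter ranges, the minimax error over all such schedules and all fusion rules has order $K^{-1/2}(N^{-1/2}+q^R)$, where $q=(\beta-\alpha)/(\beta+\alpha)$. In the worst case, the final RLS outputs of any number of devices thus improve on one device by only a constant factor. The full $\sqrt N$ gain takes $\ln N/(2\ln(1/q))+O(1)$ reports. The lower bound holds with white Gaussian noise.

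For analytic constraints on a compact convex set and sub-Gaussian noise, the same upper bound holds when $K\ge2R^3$. Under a rank condition it is optimal for $N\le K$, and for $N\le e^K$ if some parameter does not enter the constraint.

*Keywords:* Cooperative estimation; Recursive least squares; Closed-loop identification; Communication constraints; Minimax bounds

## 1. Introduction

A fleet of connected devices provides many records of nearly the same system. Some parameters, such as a drag coefficient or a wear rate, are common to the fleet, while others, such as a load, belong to a single unit. For this setting, Breschi, Bemporad, and Kolmanovsky (2020) proposed ADMM-RLS, which leaves the on-board software almost untouched. Each device transmits its RLS estimate and covariance matrix, and the cloud imposes consensus on the common parameters. They proved consistency for growing records under linear constraints and left the nonlinear case open. Their simulations show accuracy generally improving with the number $N$ of devices. Ideally, the improvement is a factor $\sqrt N$. We ask whether RLS outputs can deliver this factor when the devices operate in closed loop.

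Earlier work falls into three groups. The first concerns full consensus, where all parameters are shared. It includes diffusion and consensus RLS (Cattivelli, Lopes, & Sayed, 2008; Mateos, Schizas, & Giannakis, 2009), distributed least squares with feedback (Xie, Zhang, & Guo, 2021), and one-shot averaging (Zhang, Duchi, & Wainwright, 2013).

The second concerns unit-specific, or incidental, parameters (Neyman & Scott, 1948). These bias pooled least squares in dynamic models (Nickell, 1981) and in curved models (Huang, 2026). With feedback and short records, they can destroy identifiability even from raw data (Chamberlain, 2022; Lee, 2025; Bonhomme, Dano, & Graham, 2025). Likelihood methods remain valid when the sampling rules depend on the unit only through its observed history (Adusumilli, Gu, & Tao, 2026). That condition excludes controllers tuned to their own plant.

The third concerns a single adaptively collected record. Its bias can be reduced by predictable weights (Deshpande, Mackey, Syrgkanis, & Taddy, 2018) or by replaying data backwards (Jain, Kowshik, Nagaraj, & Netrapalli, 2021). Lower bounds are given by Khamaru, Deshpande, Lattimore, Mackey, and Wainwright (2021).

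These results do not determine what is lost when many long closed-loop records are replaced by RLS outputs. One might expect no loss, since the final RLS pair is a sufficient statistic for Gaussian noise and a known controller. We show that, with unknown controllers, the entire $\sqrt N$ gain can be lost.

Suppose that the regressors are persistently exciting over consecutive windows with bounds $\alpha<\beta$, and that each device reports $R$ times, at prescribed window ends. For linear partial consensus without range constraints, Theorem 1 shows that the fleet is worth, in the worst case and up to constant factors,

$$\min\left\{N,\ \left(\frac{\beta+\alpha}{\beta-\alpha}\right)^{2R}\right\}$$

devices. This holds for every record of at least $2R$ windows, however long. Theorem 2 extends the law to analytic constraints, in the ranges of $N$, $K$ and $R$ stated there.

The main step is the lower bound. We construct two populations of devices with white Gaussian noise and different global parameters, whose reports have exactly the same distribution. The matching linear estimator is a block version of the recursion of Deshpande et al. (2018). To our knowledge, the lower bound, the schedule that attains it and the nonlinear recursion are new.

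Section 2 sets up the problem. Sections 3 and 4 treat linear and nonlinear consensus, each with an example. Section 5 lists what remains open, and the longer proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the induced norms of matrices and multilinear maps. The transpose of $A$ is $A'$, and $\preceq$ is the semidefinite order. The Euclidean projection onto $\mathcal C$ is $\mathcal P_{\mathcal C}$, and $\mathcal N(m,\Sigma)$ is the Gaussian law. For a random vector $Z$, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The Gram matrix of a set of samples is the sum of their matrices $XX'$.

## 2. Problem statement

Consider $N$ nodes with scalar outputs

$$y_n(t)=X_n(t)'\theta_n+e_n(t),\qquad t=1,\dots,Kh, \tag{1}$$

where the unknown constant vectors $\theta_n\in\mathbb R^{n_\theta}$ satisfy

$$F(\theta_n)=\theta^g\in\mathbb R^{n_g},\qquad n=1,\dots,N. \tag{2}$$

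The map $F$ is known and $1\le n_g<n_\theta$, so consensus is partial. The goal is to estimate $\theta^g$.

**Assumption 1.** There is a filtration $(\mathcal F_t)$ such that $X_n(t)$ is $\mathcal F_{t-1}$-measurable and $e_n(t)$ is $\mathcal F_t$-measurable. Given $\mathcal F_{t-1}$, the variables $e_1(t),\dots,e_N(t)$ are uncorrelated, with zero mean and variance at most $\sigma^2$, where $\sigma>0$.

**Assumption 2.** The horizon is divided into $K$ consecutive windows of $h\ge n_\theta+2$ samples. For known $0<\alpha<\beta$, every node and every window $\mathcal W$ satisfy, almost surely,

$$\alpha I\preceq\sum_{t\in\mathcal W}X_n(t)X_n(t)'\preceq\beta I. \tag{3}$$

Assumption 1 is the stochastic regression model of Lai and Wei (1982). It allows each node to have its own *controller*, by which we mean a possibly randomized rule that selects $X_n(t)$ from past data. Assumption 2 is a persistent excitation condition. We set

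$$\mu=\frac{\alpha+\beta}{2},\qquad q=\frac{\beta-\alpha}{\beta+\alpha}\in(0,1).$$

Each node runs standard RLS from known initial conditions, so that

$$\phi_n(t)^{-1}=\phi_n(0)^{-1}+\sum_{\tau\le t}X_n(\tau)X_n(\tau)',$$

$$\phi_n(t)^{-1}\hat\theta^{rls}_n(t)=\phi_n(0)^{-1}\hat\theta^{rls}_n(0)+\sum_{\tau\le t}X_n(\tau)y_n(\tau).$$

A *schedule* is a list of positive integers $\ell_1,\dots,\ell_R$, fixed in advance, with sum at most $K$. At time $t_i=h(\ell_1+\dots+\ell_i)$, node $n$ sends the *report* $(\hat\theta^{rls}_n(t_i),\phi_n(t_i))$. We put $t_0=0$ and call the samples in $(t_{i-1},t_i]$ block $i$. By differencing the two identities above, the reports are equivalent to

$$V_{n,i}=\sum_{t_{i-1}<t\le t_i}X_n(t)X_n(t)',\qquad S_{n,i}=\sum_{t_{i-1}<t\le t_i}X_n(t)y_n(t). \tag{4}$$

Note that $S_{n,i}=V_{n,i}\theta_n+M_{n,i}$, where $M_{n,i}$ is the sum of $X_n(t)e_n(t)$ over the block.

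A *fusion rule* is any measurable function $\hat\theta^g$ of all $NR$ reports. We study the minimax error

$$\mathcal E(N,K,R)=\inf_{\text{schedules}}\ \inf_{\hat\theta^g}\ \sup\ \|\hat\theta^g-\theta^g\|_{L^2}, \tag{5}$$

where the supremum is over all parameters, regressors and noises satisfying (2) and the assumptions in force.

## 3. Linear consensus constraints

Let $F(\theta)=P\theta$, with no constraint on the range of the parameters. We take $P$ of full row rank and choose the coordinates of $\theta^g$ so that $PP'=I$.

The local least-squares estimate

$$\hat\theta^{ls}_n=\Big(\sum_iV_{n,i}\Big)^{-1}\sum_iS_{n,i}$$

weights each noise term by a matrix that depends on later regressors. Under feedback this creates a bias, which averaging over nodes does not remove. We therefore weight each block using earlier blocks only. Define

$$A_{n,i}=I-\frac{V_{n,i}}{\mu\ell_i},\qquad\text{so that }\|A_{n,i}\|\le q\text{ by (3)}. \tag{6}$$

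Starting from $Z_{n,0}=0$ and $G_{n,0}=P$, the cloud computes

$$Z_{n,i}=Z_{n,i-1}+\frac{G_{n,i-1}S_{n,i}}{\mu\ell_i},\qquad G_{n,i}=G_{n,i-1}A_{n,i}. \tag{7}$$

Since the weights decay geometrically, later blocks can be shorter. We use a schedule with

$$\sum_{i=1}^R\ell_i=K,\qquad \ell_i\ge\frac K4\left((1-q)q^{i-1}+\frac1R\right). \tag{8}$$

One exists when $K\ge2R$, because the lower bounds in (8), rounded up, sum to at most $K/2+R$.

> **Algorithm 1. Fusion of RLS reports for linear consensus**
>
> *Node level.* Run RLS and report according to (8).
>
> *Cloud level.*
> 1. On receiving report $i$ from node $n$, compute (4), (6) and (7).
> 2. After the last report, return $\hat\theta^g=\frac1N\sum_{n}\big(Z_{n,R}+G_{n,R}\hat\theta^{ls}_n\big)$.

**Remark 1.** Recursion (7) is a block form of the decorrelation of Deshpande et al. (2018). It is also a reverse replay, as in Jain et al. (2021): start from $\hat\theta^{ls}_n$, take one gradient step on each block from last to first, and apply $P$.

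### 3.1. Error analysis

We first bound the error of Algorithm 1, and then show that no other schedule or fusion rule improves its order.

#### 3.1.1. On the accuracy of Algorithm 1

**Lemma 1.** *Let Assumptions 1–2 and (8) hold. Let $L_{n,i}$ be $\mathcal F_{t_{i-1}}$-measurable $n_g\times n_\theta$ matrices with $\mathbb E\|L_{n,i}\|^2\le\Gamma^2q^{2(i-1)}$. Then*

$$\left\|\frac1N\sum_{n,i}\frac{L_{n,i}M_{n,i}}{\mu\ell_i}\right\|_{L^2}\le\frac{2\Gamma\sigma\sqrt{n_g\beta}}{\alpha\sqrt{NK}}.$$

**Proof.** By Assumption 1, the vectors $L_{n,i}X_n(t)e_n(t)$, with $t$ in block $i$, are orthogonal in $L^2$ over all $n$ and $t$. By (3), the sum of $\|L_{n,i}X_n(t)\|^2$ over block $i$ is at most $n_g\beta\ell_i\|L_{n,i}\|^2$. The squared left-hand side is thus at most

$$\frac{\Gamma^2\sigma^2n_g\beta}{N\mu^2}\sum_{i=1}^R\frac{q^{2(i-1)}}{\ell_i}\le\frac{4\Gamma^2\sigma^2n_g\beta}{NK\mu^2(1-q)^2}.$$

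The claim follows from $\mu(1-q)=\alpha$. □

**Proposition 1.** *Under Assumptions 1–2, with $K\ge2R$, Algorithm 1 satisfies*

$$\|\hat\theta^g-\theta^g\|_{L^2}\le\frac{\sigma\sqrt\beta}{\alpha\sqrt K}\left(2\sqrt{\frac{n_g}{N}}+\sqrt{n_\theta}\,q^R\right). \tag{9}$$

**Proof.** By (7), the quantity $Z_{n,i}+G_{n,i}\theta_n$ starts at $\theta^g$ and has increments $G_{n,i-1}M_{n,i}/(\mu\ell_i)$. Hence

$$\hat\theta^g-\theta^g=\frac1N\sum_{n,i}\frac{G_{n,i-1}M_{n,i}}{\mu\ell_i}+\frac1N\sum_nG_{n,R}(\hat\theta_n^{ls}-\theta_n).$$

Since $\|G_{n,i}\|\le q^i$, Lemma 1 with $\Gamma=1$ bounds the first term. For the second, we have $\|\hat\theta_n^{ls}-\theta_n\|\le\|\sum_iM_{n,i}\|/(\alpha K)$ and $\mathbb E\|\sum_iM_{n,i}\|^2\le\sigma^2n_\theta\beta K$. The triangle inequality gives (9). □

#### 3.1.2. On the accuracy of arbitrary fusion rules

The lower bound uses two Gaussian variables with the same law whose difference is never close to zero.

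**Lemma 2.** *Let $a,b,s>0$ and $0<\varepsilon\le1$, with $a+b\le\varepsilon s/2$. There is a pair $(z^0,z^1)$, each component having law $\mathcal N(0,s^2)$, such that almost surely*

$$z^1-z^0\in[a,(1+\varepsilon)a]\cup[-(1+\varepsilon)b,-b]. \tag{10}$$

*Its law can be chosen measurably in $(a,b)$.*

**Proof.** By scaling, take $s=1$. We first write the standard Gaussian density $\varphi$ as a mixture of uniform densities on long intervals, using a device of Wilson (2000). For $0<v<\varphi(0)$, let $\varrho(v)>0$ solve $\varphi(\varrho(v))=v$, and put

$$I_v=\big[-\varrho(\varphi(0)-v),\ \varrho(v)\big).$$

For every $z$, the set $\{v:z\in I_v\}$ has measure $\varphi(z)$. Thus, if $v$ has density $|I_v|$ and $z^0$ is uniform on $I_v$, then $z^0\sim\mathcal N(0,1)$. One of $v$ and $\varphi(0)-v$ is at most $\varphi(0)/2$, so $|I_v|\ge\sqrt{2\ln2}>1$.

Cut $I_v$ into $\lfloor|I_v|/(a+b)\rfloor\ge1/\varepsilon$ equal cells. Their length is $\lambda(a+b)$, with $1\le\lambda\le1+\varepsilon$. In each cell, move the initial piece of length $\lambda b$ to the right by $\lambda a$, and the remaining piece to the left by $\lambda b$. This map preserves the uniform law on $I_v$. Let $z^1$ be the image of $z^0$. □

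**Proposition 2.** *Fix a schedule with $R$ reports, a point $\theta^*\in\mathbb R^{n_\theta}$, orthonormal vectors $u,k$, and a number $\Lambda\ge K$. Let $h\ge n_\theta+2$ and*

$$\omega=\frac{\sigma}{\sqrt{\mu\Lambda}},\qquad\delta=\frac{(1-q)^{5/2}}{1100}\,q^R\omega. \tag{11}$$

*There are controllers $\pi_{j,\eta}$, for $j\in\{0,1\}$ and $\eta\in\mathbb R$, with the following properties.*

*(i) Each satisfies (3) almost surely, whatever outputs it receives.*

*(ii) Draw $\eta\sim\mathcal N(0,\omega^2)$ and run a node with parameter $\theta^*+j\delta u+\eta k$, controller $\pi_{j,\eta}$ and independent $\mathcal N(0,\sigma^2)$ noise. The joint law of its $R$ reports is the same for $j=0$ and $j=1$.*

**Proof.** See Appendix A. □

The construction tracks the difference $w_i$ between the conditional means of the parameter under the two hypotheses after $i$ reports. The controller observes the beginning of each block and then chooses the rest so that $A_iw_i=w_{i-1}$, with $A_i$ as in (6). This hides the difference from report $i$, at the price of enlarging it by a factor close to $1/q$. Lemma 2 makes this possible while the noise remains exactly Gaussian.

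**Theorem 1.** *Let $F(\theta)=P\theta$, with $PP'=I$, $1\le n_g<n_\theta$ and unrestricted parameter ranges. Under Assumptions 1–2, for all $N,R\ge1$ and $K\ge2R$,*

$$c_q\,\frac{\sigma}{\sqrt{\mu K}}\left(\frac1{\sqrt N}+q^R\right)\le\mathcal E(N,K,R)\le C_q\,\frac{\sigma}{\sqrt{\mu K}}\left(\frac1{\sqrt N}+q^R\right), \tag{12}$$

*where $c_q=10^{-4}(1-q)^{5/2}$ and $C_q=3\sqrt{n_\theta}/(1-q)$. Algorithm 1 attains the upper bound. The lower bound already holds for independent nodes with white Gaussian noise of known variance $\sigma^2$.*

**Proof.** The upper bound follows from (9), since $\sqrt\beta/\alpha\le\sqrt2/((1-q)\sqrt\mu)$.

For the lower bound, fix a schedule and use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Suppose that two mixtures of admissible fleets have global parameters at distance $\Delta$, and report laws at total variation distance at most $1/2$. Under one of them, any given rule errs by at least $\Delta/2$ with probability at least $1/4$. Therefore

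$$\sup\|\hat\theta^g-\theta^g\|_{L^2}\ge\Delta/4. \tag{13}$$

Choose unit vectors $k\in\ker P$ and $u\perp\ker P$, so that $\|Pu\|=1$.

First, use deterministic regressors with Gram matrix $\mu I$ in every window. Compare $\theta_n=0$ for all $n$ with $\theta_n=\Delta u$ for all $n$, where $\Delta=\sigma/\sqrt{\mu NK}$. The Kullback–Leibler divergence between the raw data laws is $1/2$. Pinsker's inequality then gives (13).

Next, draw $N$ independent nodes as in Proposition 2, with $\theta^*=0$ and $\Lambda=K$. Every realization of $(\eta_1,\dots,\eta_N)$ is an admissible fleet with $\theta^g=j\delta Pu$. The two report laws coincide, so (13) holds with $\Delta=\delta$.

Averaging the two lower bounds proves (12). □

**Corollary 1.** *In the setting of Theorem 1, the following hold.*

*(i) Every rule that uses only the final RLS pairs has worst-case error at least $c_q\,q\,\sigma/\sqrt{\mu K}$, whatever the number of nodes.*

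*(ii) Let $R_N=\ln N/(2\ln(1/q))$. If $R\ge R_N$, Algorithm 1 has error at most $2C_q\sigma/\sqrt{\mu NK}$. Conversely, a worst-case error of at most $\Gamma\sigma/\sqrt{\mu NK}$ requires*

$$R\ge R_N-\frac{\ln(\Gamma/c_q)}{\ln(1/q)}.$$

**Proof.** For (i), take $R=1$ in (12). For (ii), compare $q^R$ with $q^{R_N}=N^{-1/2}$. □

**Remark 2.** Part (i) covers the minimizer of the pooled least-squares cost under (2). It also covers ADMM-RLS, initialized as in Remark 1 of Breschi et al. (2020), for any penalties and any number of iterations. Its nodes transmit at every sample, but its cloud estimate depends only on the latest pairs.

**Remark 3.** The obstruction needs both feedback and a local parameter. With deterministic regressors, the average of $P\hat\theta_n^{ls}$ has error $O((NK)^{-1/2})$. Under full consensus, pooled least squares has the same order even with feedback, since its error is at most $\|\sum_{n,i}M_{n,i}\|/(\alpha NK)$.

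**Remark 4.** What limits accuracy is the content of the reports. A node that can be reprogrammed could run (7) itself and send a single vector at the end. Staggering the schedules across nodes does not help, since Proposition 2 concerns one node and $\delta$ does not depend on the block lengths.

### 3.2. Example 1: a single switch of the input pattern

Let $n_\theta=2$, $P=[1\ \ 0]$ and $\mu=1$, with $K$ even and independent $\mathcal N(0,\sigma^2)$ noise. During the first $K/2$ windows, each node uses Gram matrix $I$. Let $\varsigma_n$ be the sign of the second component of $\sum X_n(t)e_n(t)$ over this period. In each remaining window, the node uses Gram matrix

$$\begin{bmatrix}1&\varsigma_nq\\ \varsigma_nq&1\end{bmatrix}.$$

After the local parameter is eliminated, all nodes have the same weight $K(1-q^2/4)$ in the pooled cost. Pooled least squares therefore returns the average of $P\hat\theta^{ls}_n$. If $(m_1,m_2)'$ is the sum of $X_n(t)e_n(t)$ over the whole record, then

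$$P\hat\theta_n^{ls}-\theta^g=\frac{m_1-\varsigma_nq\,m_2/2}{K(1-q^2/4)}.$$

Here $\mathbb E m_1=0$ and $\mathbb E[\varsigma_nm_2]=\sigma\sqrt{K/\pi}$. For every $N$, the bias is

$$-\frac{2q}{4-q^2}\,\frac{\sigma}{\sqrt{\pi K}}.$$

One switch thus makes the bias of the fleet comparable to the error of a single node. For $\beta/\alpha=3$, we have $q=1/2$, and each further report multiplies the useful fleet size $q^{-2R}$ by four. Ten reports meet the condition $R\ge R_N$ for a million nodes.

## 4. Nonlinear consensus constraints

A nonlinear map adds a second source of bias, since $F$ of an unbiased estimate is generally biased. We reduce both sources with one recursion. In this section, the supremum in (5) is also subject to the following condition.

**Assumption 3.** All $\theta_n$ belong to a known compact convex set $\mathcal C$. The map $F$ is real analytic on a neighborhood of $\mathcal C$, and its Jacobian $DF$ has rank $n_g$ at some interior point $\theta^*$ of $\mathcal C$. For all real $\lambda$, the noise satisfies $\mathbb E[e^{\lambda e_n(t)}\mid\mathcal F_{t-1}]\le e^{\lambda^2\sigma^2/2}$.

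We drop the node index. The first report gives the pilot estimate

$$\bar\theta=\mathcal P_{\mathcal C}(V_1^{-1}S_1).$$

Let $f_1(v)$ be the Taylor polynomial of degree $R$ of $v\mapsto F(\bar\theta+v)$ at $v=0$. For each polynomial $f_i$, define its averaged Jacobian by

$$J_i(v)=\int_0^1Df_i(sv)\,ds,\qquad\text{so that }f_i(v)=f_i(0)+J_i(v)v. \tag{14}$$

For $i=2,\dots,R$, the cloud performs the update

$$f_i(v)=f_{i-1}(0)+J_{i-1}(v)(d_i+A_iv),\qquad d_i=\frac{S_i-V_i\bar\theta}{\mu\ell_i}. \tag{15}$$

This is a linear update of the coefficients, and the degree never exceeds $R$.

> **Algorithm 2. Fusion of RLS reports for nonlinear consensus**
>
> *Node level.* Run RLS and report according to (8).
>
> *Cloud level.*
> 1. From the first report of node $n$, compute $\bar\theta_n$ and $f_{n,1}$.
> 2. At each later report, update $f_{n,i}$ by (14)–(15).
> 3. Return $\hat\theta^g=\frac1N\sum_nf_{n,R}(0)$.

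**Remark 5.** Higher-order corrections for incidental parameters are known in likelihood models; see Bonhomme, Jochmans, and Weidner (2024). Recursion (15) needs no likelihood, and uses only the reports.

We call a unit vector $k$ a *purely local direction* if $DF(\theta)k=0$ throughout $\mathcal C$.

**Theorem 2.** *Under Assumptions 1–3, there are constants $c,C>0$, depending only on $F,\mathcal C,\alpha,\beta,\sigma$, with the following properties.*

*(i) If $K\ge2R^3$, then for every $N$, Algorithm 2 satisfies*

$$\|\hat\theta^g-\theta^g\|_{L^2}\le\frac C{\sqrt K}\left(\frac1{\sqrt N}+q^R\right).$$

*(ii) For every $N$ and every $R\le K$,*

$$\mathcal E(N,K,R)\ge c\left(\frac1{\sqrt{NK}}+\frac{q^R}{\sqrt{K+\psi}}\right),$$

*with $\psi=\sqrt{NK}$. If $F$ has a purely local direction, the bound also holds with $\psi=\ln N$.*

*Thus, for $K\ge2R^3$, the minimax error has order $K^{-1/2}(N^{-1/2}+q^R)$ whenever $N\le K$. With a purely local direction, it has this order whenever $N\le e^K$.*

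**Proof.** Parts (i) and (ii) are proved in Appendices B and C, respectively. In the stated ranges $\psi\le K$, so the bounds match. □

**Remark 6.** Outside these ranges the bounds need not match. For $N>K$, part (ii) still shows that an error of order $(NK)^{-1/2}$ requires at least $\ln(NK)/(4\ln(1/q))-O(1)$ reports.

### 4.1. Example 2: a shared drag coefficient

In the vehicle example of Breschi et al. (2020), the three local parameters are the inverse mass, the ratio of drag coefficient to mass, and the sine of the road grade. The consensus map is $F(\theta)=\theta_2/\theta_1$. It is analytic on any box with $\theta_1$ bounded away from zero, and the grade gives a purely local direction.

Under Assumptions 1–3, Theorem 2 therefore gives the minimax order for this map when $K\ge2R^3$ and $N\le e^K$. The worst case is over all regressors allowed by those assumptions, rather than over those of one vehicle model.

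## 5. Conclusion

Under partial consensus and unknown feedback, the worst-case gain from cooperation is limited by the number of scheduled RLS reports that the cloud uses. For linear constraints with unrestricted ranges, we determined this gain up to constant factors for all $N$ and all $K\ge2R$. For analytic constraints, we did so in the ranges of Theorem 2. The optimal order is attained without changing the on-board estimator.

Our lower bounds do not cover reports inside an excitation window, event-triggered reports, or polling times hidden from the controllers. Our upper bounds need the almost sure condition (3), which autoregressive models with unbounded noise do not satisfy as they stand. These cases remain open, as does the gap in Remark 6.

## Appendix A. Proof of Proposition 2

### A.1. Reduction to the plane

Replace $y$ by $(y-X'\theta^*)/\sigma$, $X$ by $X/\sqrt\mu$, and $\theta$ by $\sqrt\mu(\theta-\theta^*)/\sigma$. This transforms the statistics (4) by a fixed bijection, so we may assume $\theta^*=0$ and $\sigma=\mu=1$.

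In each window, use $n_\theta-2$ samples for a fixed orthonormal basis of $\{u,k\}^\perp$. Their outputs are pure noise, and the controller ignores them. Reserve four samples for the plane spanned by $u$ and $k$, and set any other regressors to zero.

It now suffices to work in this plane. A window Gram matrix $W$ is admissible exactly when $\|W-I\|\le q$. Every positive semidefinite $2\times2$ matrix is the Gram matrix of two samples. Windows after the last report, if any, use $W=I$.

For $i=1,\dots,R$, define

$$\varepsilon_i=\frac{1-q}{8}\,q^{(R-i)/2},\qquad r_i=q(1-\varepsilon_i),\qquad s_i=\varepsilon_i\sqrt{\frac{1-q}{2\Lambda}}.$$

Since $\sum_i\varepsilon_i\le(1+\sqrt q)/8\le1/4$, we have

$$\prod_{l\le i}(1-\varepsilon_l)\ge\frac34,\qquad\Pi_i:=\prod_{l\le i}\frac{1+2\varepsilon_l}{1-\varepsilon_l}\le\frac43e^{1/2}<3. \tag{A.1}$$

From (11) and $768\sqrt2<1100$, we also obtain

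$$6\delta q^{-i}\le\varepsilon_is_i/2. \tag{A.2}$$

### A.2. The induction

In each block the controller will draw a *label* $(z^0,z^1)\in\mathbb R^2$. Let $H_i$ consist of the labels and the pairs $(V_l,S_l)$ of blocks $l\le i$. We construct the controllers together with functions $m_i^0,m_i^1,p_i$ of $H_i$ such that:

- **(a)** $H_i$ has the same law for $j=0$ and $j=1$.
- **(b)** Under hypothesis $j$, given $H_i$, the parameter is $m_i^j+\xi k$ with $\xi\sim\mathcal N(0,1/p_i)$.
- **(c)** The quantities $w_i=m_i^1-m_i^0$ and $p_i$ depend only on the labels, and

$$u'w_i=\delta,\qquad\|w_i\|\le\Pi_i\delta q^{-i},\qquad0<p_i\le\frac{\Lambda+2\sum_{l\le i}\ell_l}{\prod_{l\le i}(1-\varepsilon_l)}.$$

By (A.1), property (c) implies $p_i\le4\Lambda$. For $i=0$, take $m_0^j=j\delta u$ and $p_0=\Lambda$.

Assume (a)–(c) at step $i-1$ and condition on $H_{i-1}$. Write $m^j,w,p$ for the quantities at step $i-1$, and $\ell,\varepsilon,r,s$ for $\ell_i,\varepsilon_i,r_i,s_i$.

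**Step 1: the beginning of the block.** Let $\nu=\lceil\varepsilon\ell\rceil$. Use Gram matrix $I$ in the first $\nu-1$ windows, and $(1-q)I$ in the first two planar samples of window $\nu$. The Gram matrix so far is $\gamma I$, where

$$\gamma=\nu-q\ge(1-q)\varepsilon\ell.$$

The controller $\pi_{j,\eta}$ computes $\xi=\eta-k'm^j$ and, summing over these samples,

$$M=\sum X(t)\big(y(t)-X(t)'(j\delta u+\eta k)\big).$$

Under hypothesis $j$, the vector $M$ is a weighted sum of fresh noise terms. By (b),

$$(\xi,M)\sim\mathcal N(0,\Sigma),\qquad\Sigma=\operatorname{diag}(1/p,\gamma I).$$

Put $\zeta=(1,-\ell k)\in\mathbb R^3$. Then

$$s^2\zeta'\Sigma^{-1}\zeta=s^2\left(p+\frac{\ell^2}{\gamma}\right)\le s^2\left(4\Lambda+\frac{\Lambda}{(1-q)\varepsilon}\right)\le\varepsilon.$$

Consequently,

$$\tilde\Sigma:=\Sigma-s^2\zeta\zeta'\succeq(1-\varepsilon)\Sigma. \tag{A.3}$$

**Step 2: the label.** Since $w\ne0$ and $r<1$, there are unique $a,b>0$ such that

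$$\|w+ak\|=\|w-bk\|=\|w\|/r.$$

By (c), (A.1) and (A.2),

$$a+b\le2\|w\|/r\le6\delta q^{-i}\le\varepsilon s/2.$$

Let $Q$ be the law of the pair provided by Lemma 2. It does not depend on $j$.

Consider an auxiliary model in which $(z^0,z^1)\sim Q$ is independent of $(\tilde\xi,\tilde M)\sim\mathcal N(0,\tilde\Sigma)$, and

$$\xi=\tilde\xi+z^j,\qquad M=\tilde M-\ell k\,z^j. \tag{A.4}$$

In this model, too, $(\xi,M)\sim\mathcal N(0,\Sigma)$. The controller draws its label from the conditional law of $(z^0,z^1)$ given $(\xi,M)$ in the auxiliary model, evaluated at the values computed in Step 1. Under hypothesis $j$, the actual variables then have exactly the auxiliary joint law, with $(\tilde\xi,\tilde M)$ defined by (A.4).

Concretely, $z^j$ is drawn from a Gaussian law of variance $s^2(1-s^2\zeta'\Sigma^{-1}\zeta)>0$, and the other component is drawn from $Q$ given $z^j$. Hence (10) holds almost surely for any value of $(\xi,M)$.

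Set $w^+=w+(z^1-z^0)k$. By (10) and the definition of $a$ and $b$,

$$\frac{\|w\|}{r}\le\|w^+\|\le\frac{\|w\|}{r}+\varepsilon(a+b)\le\frac{1+2\varepsilon}{r}\|w\|. \tag{A.5}$$

**Step 3: the rest of the block.** Let $U$ be the reflection exchanging $w^+/\|w^+\|$ and $w/\|w\|$, or the identity if they coincide. The matrix $A=(\|w\|/\|w^+\|)U$ is symmetric and satisfies

$$Aw^+=w,\qquad\|A\|\le r. \tag{A.6}$$

Give each of the windows $\nu,\dots,\ell$ of the block the Gram matrix

$$W=I-\frac{\ell}{\ell-\nu+1}A.$$

Since $\ell-\nu+1\ge(1-\varepsilon)\ell$, we have $\|W-I\|\le q$. In particular $W-(1-q)I\succeq0$, so the two remaining planar samples can complete window $\nu$. These facts and the bounds in (c) depend only on the labels satisfying (10). This gives property (i) of the proposition.

The Gram matrix of the block is $V=\ell(I-A)$. The remaining regressors are fixed once the label is drawn. Given everything so far, their noise sum $M^*$ therefore has law $\mathcal N(0,V-\gamma I)$.

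**Step 4: the report.** By (A.4), under hypothesis $j$,

$$S=V(m^j+\xi k)+M+M^*=B^j+O,$$

where

$$B^j=V(m^j+z^jk)-\ell z^jk,\qquad O=Vk\tilde\xi+\tilde M+M^*.$$

By (A.6),

$$B^1-B^0=Vw^+-\ell(w^+-w)=\ell(w-Aw^+)=0.$$

The label has law $Q$ under both hypotheses, and it determines $V$ and $B^0=B^1$. Given the label, $(\tilde\xi,O)$ is a centered Gaussian vector whose law does not depend on $j$. The label and $(V,S)$ thus have the same joint law under both hypotheses, which proves (a).

**Step 5: the conditional law of the parameter.** Given the label, observing $S$ is equivalent to observing $O$. Hence $\tilde\xi$ given $H_i$ is Gaussian. Its mean $\hat\xi$ and variance $1/p_i$ are the same functions of $H_i$ under both hypotheses, and $p_i$ depends only on the labels. Property (b) follows with

$$m_i^j=m^j+(z^j+\hat\xi)k.$$

In particular $w_i=w^+$, so (A.5) gives the claims on $w_i$ in (c).

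It remains to bound $p_i$. Given the label, (A.3) shows that the covariance of $(\tilde\xi,\tilde M+M^*)$ is at least $(1-\varepsilon)\operatorname{diag}(1/p,V)$. The conditional variance

$$1/p_i=\min_x\operatorname{Var}(\tilde\xi-x'O)$$

is monotone and homogeneous in this covariance. At $\operatorname{diag}(1/p,V)$, it equals $1/(p+k'Vk)$. Since $k'Vk\le2\ell$,

$$p_i\le\frac{p+2\ell}{1-\varepsilon}.$$

This completes (c) and the induction. Property (a) at $i=R$ proves part (ii) of the proposition. □

## Appendix B. Proof of Theorem 2(i)

Below, $C$ denotes constants depending only on $F,\mathcal C,\alpha,\beta,\sigma$. We drop the node index and put $\tilde\theta=\theta-\bar\theta$.

**Error decomposition.** We have $d_i=(I-A_i)\tilde\theta+M_i/(\mu\ell_i)$. Equations (14)–(15) then give

$$f_i(\tilde\theta)-f_{i-1}(\tilde\theta)=\frac{J_{i-1}(\tilde\theta)M_i}{\mu\ell_i}.$$

Summing and using (14) once more,

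$$f_R(0)-\theta^g=\big[f_1(\tilde\theta)-F(\theta)\big]+\sum_{i=2}^R\frac{J_{i-1}(\tilde\theta)M_i}{\mu\ell_i}-J_R(\tilde\theta)\tilde\theta. \tag{B.1}$$

**Contraction of the coefficients.** By Cauchy's estimates and compactness, there are $C_0,\rho>0$ such that

$$\|D^mF(\vartheta)\|/m!\le C_0\rho^{-m}\qquad(\vartheta\in\mathcal C,\ m\ge1). \tag{B.2}$$

Write $f_i(v)=\sum_{m=0}^RT_{i,m}[v,\dots,v]$, with $T_{i,m}$ symmetric and $m$-linear, and put $T_{i,R+1}=0$. Then

$$J_i(v)=\sum_{m=1}^RT_{i,m}[v,\dots,v,\cdot\,].$$

Symmetrization does not increase the multilinear norm. Thus (15) and (6) imply, for $m\ge1$,

$$\|T_{i,m}\|\le q\|T_{i-1,m}\|+\|d_i\|\,\|T_{i-1,m+1}\|.$$

Starting from (B.2), induction yields

$$\max_{m\ge1}\rho^m\|T_{i,m}\|\le C_0\prod_{l=2}^i\left(q+\frac{\|d_l\|}{\rho}\right).$$

Since $\sum_{m=0}^{R-1}x^m\le(1+x)^R\le e^{Rx}$ for $x\ge0$, we obtain

$$\|J_i(\tilde\theta)\|\le\frac{C_0}{\rho}\,q^{i-1}e^{\Xi},\qquad\Xi=\frac{R\|\tilde\theta\|}{\rho}+\sum_{l=2}^R\frac{\|d_l\|}{q\rho}. \tag{B.3}$$

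**Moment bounds.** We use the sub-Gaussian norm

$$\|Z\|_{\rm sg}=\sup_{p\ge1}p^{-1/2}(\mathbb E\|Z\|^p)^{1/p}$$

and its standard relation to exponential moments (Vershynin, 2018, Section 2.5). By Assumption 3, the exponential supermartingale inequality and (3),

$$\mathbb Ee^{x'M_i}\le e^{\sigma^2\beta\ell_i\|x\|^2/2}\qquad\text{for all }x.$$

Hence $\|M_i\|_{\rm sg}\le C\sqrt{\ell_i}$. The projection is nonexpansive, so $\|\tilde\theta\|\le\|M_1\|/(\alpha\ell_1)$. By (8),

$$\|\tilde\theta\|_{\rm sg}\le\frac C{\sqrt K},\qquad\|d_i\|_{\rm sg}\le C\sqrt{\frac RK},\qquad\|\Xi\|_{\rm sg}\le C\sqrt{\frac{R^3}{K}}\le C.$$

In particular, $\mathbb Ee^{4\Xi}\le C$.

**The three terms.** By Taylor's theorem on the convex set $\mathcal C$ and (B.2), the first term of (B.1) has norm at most $C_0(\|\tilde\theta\|/\rho)^{R+1}$. Using $K\ge R^3$, its $L^2$ norm is at most

$$C_0\big(C\sqrt{R/K}\big)^{R+1}\le C_0C\sqrt{R/K}\,(C/R)^R.$$

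This is at most a constant times $q^R/\sqrt K$, since $\sqrt R\,(C/(qR))^R$ is bounded in $R$.

By (B.3) and Hölder's inequality, the last term of (B.1) also has $L^2$ norm at most $Cq^R/\sqrt K$. Both bounds persist after averaging over nodes.

Finally, $J_{i-1}(\tilde\theta)$ is $\mathcal F_{t_{i-1}}$-measurable for $i\ge2$, and its second moment is at most $Cq^{2(i-1)}$. Lemma 1, with $L_{n,1}=0$, bounds the average of the middle terms by $C/\sqrt{NK}$. □

## Appendix C. Proof of Theorem 2(ii)

Fix a schedule. Choose unit vectors $k\in\ker DF(\theta^*)$ and $u\perp\ker DF(\theta^*)$, taking $k$ purely local when such a direction exists. For a sufficiently small $\rho_0>0$,

$$\|F(\theta^*+xu)-F(\theta^*)\|\ge c|x|\qquad(|x|\le\rho_0). \tag{C.1}$$

The first comparison in the proof of Theorem 1, applied to $\theta^*$ and $\theta^*+c'u/\sqrt{NK}$ with $c'$ small, gives a lower bound $c/\sqrt{NK}$.

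For the other term, apply Proposition 2 with $\Lambda=C_1(K+\psi)$. We take $C_1\ge1$ large enough that $\delta\le\rho_0$. The nominal parameters

$$\vartheta_j(\eta)=\theta^*+j\delta u+\eta k$$

need not satisfy the constraints. We replace them by points $\theta_j(\eta)\in\mathcal C$ with $F(\theta_j(\eta))=F(\theta^*+j\delta u)$.

For $|\eta|>\rho_0$, take $\theta_j(\eta)=\theta^*+j\delta u$. For $|\eta|\le\rho_0$, the identity $DF(\theta^*)k=0$ gives

$$\|F(\vartheta_j(\eta))-F(\theta^*+j\delta u)\|\le C|\eta|(\delta+|\eta|).$$

Since $DF(\theta^*)$ is onto and $\rho_0$ is small, the implicit function theorem provides a continuous choice of $\theta_j(\eta)$ within distance $C|\eta|(\delta+|\eta|)$ of $\vartheta_j(\eta)$. If $k$ is purely local, we take $\theta_j(\eta)=\vartheta_j(\eta)$ in this range.

As $\eta\sim\mathcal N(0,\omega^2)$ and $\delta\le\omega$, it follows that

$$\mathbb E\|\theta_j(\eta)-\vartheta_j(\eta)\|^2\le\begin{cases}C\Lambda^{-2}&\text{in general},\\ C\Lambda^{-1}e^{-c\Lambda}&\text{if }k\text{ is purely local}.\end{cases} \tag{C.2}$$

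Draw $N$ independent values of $\eta$, and run the controller $\pi_{j,\eta}$ on the plant $\theta_j(\eta)$ with white Gaussian noise. By Proposition 2(i), every resulting fleet is admissible.

Compare this mixture with the nominal one, in which the same controllers act on $\vartheta_j(\eta)$. By the chain rule, convexity of the Kullback–Leibler divergence and (3), the divergence between the two data laws is at most

$$\frac{N\beta K}{2\sigma^2}\,\mathbb E\|\theta_j(\eta)-\vartheta_j(\eta)\|^2.$$

By (C.2) and the corresponding choice of $\psi$, this is at most $1/8$ for a sufficiently large constant $C_1$. Pinsker's inequality places each admissible mixture within total variation distance $1/4$ of its nominal counterpart.

The two nominal report laws coincide by Proposition 2(ii). The two admissible report laws are therefore within distance $1/2$ of each other. Equations (13), (C.1) and (11) give the lower bound $cq^R/\sqrt{K+\psi}$. Averaging it with the first lower bound completes the proof. □
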